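\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Te}{\widetilde{\mathcal{T}}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}

\title{From Local Fixed-Point Methods Back to Local Gradient Descent:\\ A Sharp Universality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point analysis of local gradient descent rests on one fact: an epoch is a contraction. We show that, for heterogeneous data, there is almost nothing else to know about an epoch. With the classical stepsize $2/(L+\mu)$ and any number $H\geq 2$ of local steps, \emph{every} map with the known contraction factor, however nonlinear, is exactly an epoch for two smooth strongly convex functions, on any given ball of an invariant subspace. For every smaller stepsize, we find the exact Lipschitz constant up to which this remains true. For convex functions and stepsize $1/L$, it is $\cos^{H+1}(\pi/(H+1))$, and heterogeneity of order $H^{-1/2}$ is necessary and sufficient to reach it when $H$ is large. As a consequence, with stepsize $2/(L+\mu)$ and $H\geq 3$, plain averaging is exactly minimax optimal among all rules, deterministic or randomized, that a server can apply to the averaged models.
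\end{abstract}

\section{Introduction}

In federated learning, many devices train a common model while their data stay where they were collected. Exchanging messages with the server costs much more than computing. Each device therefore takes several gradient steps on its own loss before the models are averaged. This is \emph{local gradient descent} (Local GD), the deterministic form of Federated Averaging \cite{mcmahan}.

Malinovsky et al.\ \cite{source} replaced the gradient steps by arbitrary averaged or contractive operators. They studied the \emph{epoch operator}, which maps one averaged model to the next. If each local step is $\xi$-contractive, an epoch of $H$ steps is $\xi^H$-contractive, and linear convergence follows. This argument discards the fact that the steps are gradients of convex functions. In centralized optimization, that fact is what provides a decreasing objective and acceleration by momentum. It is thus natural to expect that the results of \cite{source} can be improved when they are specialized back to Local GD.

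In several cases they can. For quadratic losses, an epoch is a gradient step on a surrogate loss, and server momentum accelerates it \cite{ck}. Charles and Rush \cite{cr} extended this to losses whose iterated gradient steps are still gradient fields. They showed that this property can fail, and gave a nonconvex example with circular dynamics. Server acceleration is also possible when all devices have the same loss \cite{khaled}. On the negative side, the limit of Local GD is biased \cite{pathak}, and there are lower bounds on its suboptimality \cite{glasgow,patel}. In the related setting of periodic projections, the limit cycles have no variational characterization \cite{bcc}. To our knowledge, it has not been determined which maps can be epoch operators. This is the question we address.

The closest results that we know are linear. Oikhberg \cite{oikhberg} characterized the strict linear contractions that are products of orthogonal projections. Swartworth et al.\ \cite{swartworth} determined the union of the numerical ranges of products of a given length. Our construction is nonlinear and borrows two ideas from metric geometry. Alexander \cite{alexander} showed that a contraction can be carried out by a continuous motion in twice the dimension. Azagra, Le Gruyer and Mudarra \cite{alm} observed that, for a Lipschitz map $N$, the map $(x,0)\mapsto(0,N(x))$ extends to a Lipschitz gradient field.

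\subsection{Contributions}

There are $M$ nodes. Node $i$ holds an $L$-smooth and $\mu$-strongly convex function $f_i$ on $\R^D$, with $0\leq\mu<L$; we write $f_i\in\F$. For a stepsize $0<\gamma\leq 2/(L+\mu)$, we set
\[
\T_i=\Id-\gamma\nabla f_i,\qquad \T=\frac1M\sum_{i=1}^M\T_i,\qquad \Te=\frac1M\sum_{i=1}^M\T_i^H .
\]
Local GD is the iteration $\hat x^{(n+1)H}=\Te(\hat x^{nH})$. As in \cite{source}, $x^\star$ is a fixed point of $\T$, that is, a minimizer of $\sum_i f_i$, and $x^\dagger$ is a fixed point of $\Te$. Heterogeneity is measured by $\sigma^2=\frac1M\sum_i\|x^\star-\T_i(x^\star)\|^2$.

We call a map $T:\R^d\to\R^d$ \emph{realizable} if, for every bounded set $X\subset\R^d$, there are $D\geq d$, $M$ and $f_i\in\F$ such that $\Te(x,0)=(T(x),0)$ for all $x\in X$.

Our main result gives the largest $\chi$ for which all $\chi$-contractive maps are realizable. Two nodes suffice, the examples have no bias ($x^\dagger=x^\star$), and non-gradient local operators would not raise the threshold. We then determine the order of the heterogeneity that is needed at the threshold. Finally, we deduce a lower bound for arbitrary server rules. For $\gamma=2/(L+\mu)$, it matches the linear rate of \cite{source} exactly.

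\subsection{Mathematical Background}

A map is $\chi$-contractive if it is $\chi$-Lipschitz with $\chi<1$, and nonexpansive if it is $1$-Lipschitz. We set
\[
m=1-\frac{\gamma(L+\mu)}2\geq0,\qquad \rho=\frac{\gamma(L-\mu)}2>0,\qquad \xi=m+\rho=1-\gamma\mu .
\]
Write $f=\frac{L+\mu}{4}\|\cdot\|^2-\frac{L-\mu}{2}\varphi$. Then $f\in\F$ if and only if both $\frac12\|\cdot\|^2\pm\varphi$ are convex, that is, $\nabla\varphi$ exists and is nonexpansive. Hence the possible local operators are exactly
\begin{equation}\label{eq:step}
\T_i=m\,\Id+\rho\nabla\varphi_i,\qquad\text{with $\nabla\varphi_i$ nonexpansive.}
\end{equation}
They are $\xi$-Lipschitz. We call $\varphi_i$ the \emph{potential} of node $i$.

\section{A Universality Theorem for Local Gradient Descent}

The threshold is defined by a problem in one complex variable:
\begin{equation}\label{eq:chi}
\chi_H=\max_{w\in\Delta}\,\big(-\re w^H\big),\qquad\text{where}\quad \Delta=\{w\in\mathbb{C}:|w-m|\leq\rho\}.
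\end{equation}
Since $m\geq0$, the disc $\Delta$ has the following property:
\begin{equation}\label{eq:arc}
\text{if $r\geq0$, $0\leq t'\leq t\leq\pi$ and $r\ee^{\ii t}\in\Delta$, then $r\ee^{\ii t'}\in\Delta$.}
\end{equation}

\begin{assumption}\label{ass}
$H\geq2$ and $\chi_H>0$.
\end{assumption}

For $H\geq2$, the second condition means that $\rho>m\sin(\pi/(2H))$. It holds for every $H\geq2$ if $\gamma\geq1/L$, and for every $\gamma$ once $H$ is large enough.

\subsection{The exact threshold}

\begin{theorem}[\textbf{Universality}]\label{thm:univ}
Suppose that Assumption \ref{ass} holds. Let $T:\R^d\to\R^d$ be $\chi_H$-Lipschitz, with $T(0)=0$, and let $R>0$. Then there are $f_1,f_2\in\F$ on $\R^{3d+1}$ such that the following hold, for every $x\in\R^d$ with $\|x\|\leq R$:

\noindent(i) $\Te(x,0)=(T(x),0)$.

\noindent(ii) $\T(x,0)=(\alpha x,0)$, for a scalar $\alpha$ that does not depend on $T$. In particular, we can take $x^\star=x^\dagger=0$.

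\noindent(iii) $\displaystyle\sigma\leq40R\sqrt{\gamma\mu+\frac{4\pi\xi}{\rho H}}$.
\end{theorem}

The condition $T(0)=0$ is no restriction for a contraction, since we can translate its fixed point to the origin.

The proof is in Appendix \ref{app:univ}, and it goes as follows. In the first half of an epoch, node 1 rotates $x$ toward a second copy of $\R^d$. In the second half, it gradually replaces $x$ by a nonexpansive function of $x$. Each of these steps is a gradient step, although their composition need not be. One more coordinate drifts steadily and serves as a clock, so that a single convex function can perform all $H$ steps. Node 2 is the mirror image of node 1, and averaging erases all the auxiliary coordinates.

The constant $\chi_H$ cannot be increased, even for general operators:

\begin{theorem}[\textbf{Sharpness}]\label{thm:sharp}
Let $M$, $D$ and $H$ be arbitrary, and let the $\T_i$ be any operators such that $\T_i-m\,\Id$ is $\rho$-Lipschitz. Then, for all $x,y\in\R^D$,
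\[
\langle\Te(x)-\Te(y),x-y\rangle\geq-\chi_H\|x-y\|^2 .
\]
In particular, $-\chi\,\Id$ is not realizable if $\chi>\chi_H$.
\end{theorem}

\begin{proof}
We argue as in the calculus of scaled relative graphs \cite{srg}. Fix $i$ and $x\neq y$, and let $u_j=\T_i^j(x)-\T_i^j(y)$, so that $\|u_j-mu_{j-1}\|\leq\rho\|u_{j-1}\|$. It is enough to prove that $\langle u_H,u_0\rangle\geq-\chi_H\|u_0\|^2$ and to average over $i$.

If some $u_j$ vanishes, then $u_H=0$ and $0\in\Delta$, so the claim holds. Otherwise, let $t_j\in[0,\pi]$ be the angle between $u_{j-1}$ and $u_j$. Then $w_j=\ee^{\ii t_j}\|u_j\|/\|u_{j-1}\|$ lies in $\Delta$. The angle $t$ between $u_0$ and $u_H$ is at most $\sum_jt_j$. By \eqref{eq:arc}, we can decrease the $t_j$ until their sum is $t$, while keeping $w_j\in\Delta$. Then $\langle u_H,u_0\rangle=\re(w_1\cdots w_H)\|u_0\|^2$. By the coincidence theorem (Appendix \ref{app:facts}), $w_1\cdots w_H=w^H$ for some $w\in\Delta$.
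\end{proof}

\begin{remark}[\textbf{Values of the threshold}]\label{rem:values}\

\textbf{(1)} If $\gamma=2/(L+\mu)$, then $m=0$ and $\chi_H=\xi^H$.

\textbf{(2)} If $\gamma=1/L$, then $m=\rho=\xi/2$. In the Technical Lemma of Appendix \ref{app:tech}, we then have $\nu=2\delta$ and $r=\xi\cos\delta$. So $\delta=\pi/(H+1)$ and
\[
\chi_H=\xi^H\cos^{H+1}\Big(\frac{\pi}{H+1}\Big)\geq\xi^H\Big(1-\frac{\pi^2}{2(H+1)}\Big).
\]
For $\mu=0$, this gives $\chi_2=1/8$, $\chi_3=1/4$ and $\chi_5=27/64$.

\textbf{(3)} For every stepsize, if $\rho H>\pi^2m$, then
\[
\xi^H\Big(1-\frac{\pi^2m}{\rho H}\Big)\leq\chi_H\leq\xi^H .
\]
Indeed, $\Delta$ contains the point of argument $t=\pi/H$ and modulus $m\cos t+(\rho^2-m^2\sin^2t)^{1/2}\geq\xi(1-mt^2/\rho)$, and Bernoulli's inequality applies.
\end{remark}

Theorem 2.11(i) of \cite{source} states that $\Te$ is $\xi^H$-contractive. Theorem \ref{thm:univ} and Remark \ref{rem:values}(1) give its exact converse:

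\begin{corollary}[\textbf{Characterization of epoch operators}]\label{cor:conv}
Let $\mu>0$, $\gamma=2/(L+\mu)$ and $H\geq2$. A map is realizable if and only if it is $\xi^H$-contractive.
\end{corollary}

\begin{remark}[\textbf{Local fixed-point methods}]
Take any run of Algorithm 1 of \cite{source} under the hypotheses of their Theorem 2.11, with any number of nodes and of local steps. Let $\chi\in(0,1)$ be its guaranteed factor per epoch, and choose $L/\mu$ so that $\big(\frac{L-\mu}{L+\mu}\big)^2=\chi$. By Corollary \ref{cor:conv}, Local GD with two nodes and two local steps produces the same sequence of averaged models, padded with zeros, and has the same guaranteed factor. In this sense, the general method is a special case of Local GD.
\end{remark}

\begin{remark}[\textbf{Convex case}]
Let $\mu=0$ and $\gamma=1/L$. Theorem 2.3(iii) of \cite{source} gives
\[
\sum_{n\geq0}\|\hat x^{(n+1)H}-\hat x^{nH}\|^2\leq H\|\hat x^0-x^\dagger\|^2 .
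\]
For quadratic losses, $\Te$ is firmly nonexpansive, so the factor $H$ can be replaced by $1$. For convex losses, its order cannot be improved. With $T=-\chi_H\Id$, the averaged model jumps across the true minimizer at every epoch, and the factor is $\frac{1+\chi_H}{1-\chi_H}\geq\frac{4(H+1)}{\pi^2}-1$.
\end{remark}

\begin{remark}[\textbf{Additional coordinates}]
They cannot be dropped in general. If $D=1$ and $\gamma\leq1/L$, every $\T_i$ is nondecreasing, and so is $\Te$.
\end{remark}

\subsection{The amount of heterogeneity}

For $\mu=0$ and $\gamma=1/L$, Theorem \ref{thm:univ} only needs $\sigma=\mathcal{O}(R/\sqrt H)$. Thus, on a given ball, every nonexpansive map that fixes the origin is a uniform limit of epoch operators whose heterogeneity tends to zero. The next result, proved in Appendix \ref{app:het}, limits how small $\sigma$ can be.

\begin{theorem}[\textbf{Necessary heterogeneity}]\label{thm:het}
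Let $M$ and $D$ be arbitrary, let the $f_i$ be convex and $L$-smooth with $x^\star=0$, and let $\gamma\leq1/L$. Suppose that $\Te(x)=-\chi x$ for $x\in\{-u,0,u\}$, where $\|u\|=R>0$ and $0<1-\chi\leq1/5000$. Then
\[
\sigma\geq\frac{R}{1200\,H\sqrt{1-\chi}} .
\]
\end{theorem}

For $\mu=0$, $\gamma=1/L$ and $\chi=\chi_H$, we have $1-\chi\leq5/H$. So $\sigma\geq R/(2700\sqrt H)$ for large $H$, and the order in Theorem \ref{thm:univ}(iii) is optimal in this case. Theorem \ref{thm:het} also shows that Theorem \ref{thm:univ} would be false with $R=\infty$.

\section{A Lower Bound for Arbitrary Server Rules}

A server need not broadcast the average that it has just computed. It can add momentum or use an adaptive method \cite{reddi}. We call \emph{server rule} any measurable, possibly randomized procedure that evaluates $\Te$ at $n$ adaptively chosen points of $\R^D$ and then returns a point $x_{\mathrm{out}}$. It knows $L$, $\mu$, $\gamma$ and $H$. It sees only the averaged models and does not alter the local steps, so methods with control variates, such as ProxSkip \cite{proxskip}, are not covered.

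Such a rule may leave the subspace $\R^d\times\{0\}$. At the price of one local step, we can make this useless:

\begin{theorem}[\textbf{Universality on a full ball}]\label{thm:full}
Let $H\geq3$ and $1/L\leq\gamma\leq2/(L+\mu)$. Let $T:\R^d\to\R^d$ be $\xi\chi_{H-1}$-Lipschitz, with $T(0)=0$, and let $R>0$. Then there are $f_1,f_2\in\F$ on $\R^d\times\R^{2d+2}$ such that, whenever $\|(x,y)\|\leq R$,
\[
\Te(x,y)=(T(x),0)\qquad\text{and}\qquad\T(x,y)=(\xi x,0).
\]
\end{theorem}

On this ball, the average loss is a fixed quadratic up to a constant, yet an epoch is no more than an oracle for an arbitrary contraction. This leads to the following bound. Both theorems are proved in Appendix \ref{app:server}.

\begin{theorem}[\textbf{Lower bound}]\label{thm:server}
Let $\mu>0$, $H\geq3$, $1/L\leq\gamma\leq2/(L+\mu)$, $n\geq1$ and $\varepsilon\in(0,1)$. There is a dimension $D$ with the following property. For every server rule, there are $f_1,f_2\in\F$ with $x^\dagger=x^\star\neq0$ such that, with probability at least $1-\varepsilon$,
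\[
\|x_{\mathrm{out}}-x^\star\|\geq(1-\varepsilon)\,(\xi\chi_{H-1})^n\,\|x^\star\| .
\]
\end{theorem}

\begin{remark}[\textbf{Comments on Theorem \ref{thm:server}}]\

\textbf{(1)} If $\gamma=2/(L+\mu)$, then $(\xi\chi_{H-1})^n=\xi^{nH}$. This is the upper bound of Theorem 2.11(iii) in \cite{source} for plain averaging started at $0$. No server rule improves its rate, or even its constant, in a dimension-independent way. For $H\leq L/\mu$, the number of epochs needed to halve the error is thus of order $L/(\mu H)$. For quadratic losses, momentum reduces it to the square root of this number \cite{ck,cr}.

\textbf{(2)} If $\gamma=1/L$, then $(\xi\chi_{H-1})^n=\big(\xi\cos(\pi/H)\big)^{nH}$. A server rule can gain at most a factor $\cos(\pi/H)$ per local step.

\textbf{(3)} Since $x^\dagger=x^\star$, the bound is not caused by the bias of local methods. As in Theorem 2.11 of \cite{source}, $\sigma$ is unrestricted. In our instance it depends on the size of the queries.
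\end{remark}

\section{Conclusion}

We have determined the exact Lipschitz constant up to which every map is an epoch of Local GD. With stepsize $2/(L+\mu)$, it equals the contraction factor given by the fixed-point analysis, which is therefore a complete description of an epoch. With any other fixed stepsize, the ratio of the two is $1-\mathcal{O}(1/H)$. Substantially better guarantees must use further assumptions, or change the local steps.

Two questions remain. We do not know whether Theorem \ref{thm:het} is tight when $1-\chi$ is much larger than $1/H$. Also, our functions have Lipschitz gradients but need not be twice differentiable, and it would be useful to know how a bound on third derivatives restricts the epoch operator.

\clearpage
\appendix
\part*{Supplementary material}

\section{Notations and Basic Facts}

\subsection{Notations}

For $a\in\R^3$ and $x\in\R^d$, we write $a\otimes x=(a_1x,a_2x,a_3x)\in\R^{3d}$, so that $\langle a\otimes x,b\otimes y\rangle=\langle a,b\rangle\langle x,y\rangle$. The \emph{first block} of a vector consists of its first $d$ coordinates. We set $e_t=(\cos t,\sin t,0)\in\R^3$.

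A \emph{jet} is a triple $P=(z,g,v)$, made of a point, a gradient and a value. For two jets, we define
\[
W(P,P')=\|z-z'\|^2-\|g-g'\|^2+2\langle g+g',z'-z\rangle-4(v'-v).
\]
If points and gradients are concatenated and values are added, then the quantities $W$ are added.

\subsection{Basic Facts}\label{app:facts}

\textbf{Extension theorem} \cite{wells,legruyer}. Consider any family of jets in $\R^D$, finite or not. There is a function $\varphi:\R^D\to\R$ with nonexpansive gradient such that $\varphi(z)=v$ and $\nabla\varphi(z)=g$ for every jet of the family if and only if $W(P,P')\geq0$ for all ordered pairs in the family.

\medskip\noindent
\textbf{Coincidence theorem} (Grace, Walsh and Szeg\H{o}; see \cite[Section 3.4]{rs}). Let $\Psi$ be a symmetric polynomial in $H$ complex variables, of degree at most one in each. If $w_1,\ldots,w_H$ lie in a closed disc, then $\Psi(w_1,\ldots,w_H)=\Psi(w,\ldots,w)$ for some $w$ in that disc.

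\medskip\noindent
\textbf{Convex gradient steps.} Let $f$ be convex and $L$-smooth, $\gamma\leq1/L$ and $S=\Id-\gamma\nabla f$. Set $\Phi(x)=\gamma f(x)-\frac12\|x-Sx\|^2$. For all $x,y$,
\begin{align}
\Phi(x)-\Phi(y)&\leq\langle x-Sx,Sx-Sy\rangle,\label{eq:cyc}\\
2\gamma\big(f(Sx)-f(y)\big)&\leq\|x-y\|^2-\|Sx-y\|^2.\label{eq:fejer}
\end{align}
Indeed, $F=\gamma f$ is convex and $1$-smooth. Inequality \eqref{eq:cyc} is a rearrangement of $F(y)\geq F(x)+\langle\nabla F(x),y-x\rangle+\frac12\|\nabla F(x)-\nabla F(y)\|^2$, see \cite[Theorem 2.1.5]{nesterov}. Inequality \eqref{eq:fejer} follows from $F(Sx)\leq F(x)-\frac12\|\nabla F(x)\|^2$ and convexity.

\subsection{Technical lemma}\label{app:tech}

\textbf{Technical Lemma.} \emph{Under Assumption \ref{ass}, the maximum in \eqref{eq:chi} is attained at a point}
\[
w=r\ee^{\ii\delta}=m+\rho\ee^{\ii\nu},\qquad\text{\emph{with}}\quad0<r\leq\xi,\quad\frac\pi2<H\delta\leq\pi,\quad\nu=\pi-(H-1)\delta .
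\]
\emph{Moreover, $\delta\leq\nu<3\pi/4$, \ $\rho\nu\leq4\pi r/H$, and $|1-w|\leq\gamma\mu+\nu$.}

\begin{proof}
Let $w=r\ee^{\ii\delta}$ be a maximizer. By conjugation, we can assume that $\delta\in[0,\pi]$. If $H\delta>\pi$, we replace $\delta$ by $\pi/H$, which is allowed by \eqref{eq:arc} and does not decrease the objective. Since $\chi_H>0$, we have $r>0$ and $H\delta>\pi/2$.

By first-order optimality, $w$ minimizes the nonzero linear form $z\mapsto\re(w^{H-1}z)$ over $\Delta$. So $w=m-\rho\ee^{-\ii(H-1)\delta}=m+\rho\ee^{\ii\nu}$.

The bounds on $H\delta$ give $\delta\leq\nu<3\pi/4$. Hence $\nu\leq4\sin\nu$, and $\rho\nu\leq4\rho\sin\nu=4r\sin\delta\leq4\pi r/H$. Finally, $|1-w|\leq(1-\xi)+\rho|1-\ee^{\ii\nu}|\leq\gamma\mu+\nu$, because $\rho\leq1$.
\end{proof}

\section{Analysis of the Construction in Theorem \ref{thm:univ}}\label{app:univ}

We take $w,r,\delta,\nu$ from the Technical Lemma and set $\beta=\gamma\mu+\nu$. Let
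\[
c=\eta\,e_{H\delta/2}+\sqrt{1-\eta^2}\,(0,0,1),\qquad
\eta=\begin{cases}1&\text{if $H$ is even,}\\[1mm] \sqrt{\cos\delta}\,/\cos(\delta/2)&\text{if $H$ is odd.}\end{cases}
\]
For odd $H$, we have $\delta\leq\pi/3$, so $0<\eta<1$. Thus $c$ is a unit vector. For $j=0,\ldots,H$, let $\Pi_j$ be the orthogonal projection of $\R^3$ onto
\[
\R^3\ \text{ if }j<\tfrac{H-1}2,\qquad \mathrm{span}(e_{j\delta},c)\ \text{ if }j=\tfrac{H-1}2,\qquad \mathrm{span}(c)\ \text{ if }j>\tfrac{H-1}2 .
\]
The middle case occurs only for odd $H$. We define
\[
p=r^H\eta^2\cos^2(H\delta/2)\geq0,\qquad N(x)=\frac{px-T(x)}{p+\chi_H}.
\]
The map $N$ is nonexpansive and $N(0)=0$. In the rest of this section, $x$ and $y$ lie in the ball of $\R^d$ with center $0$ and radius $R$. The linear map
\[
J_j^x:a\in\R^3\mapsto\Pi_ja\otimes x+(a-\Pi_ja)\otimes N(x)
\]
has norm at most $R$, since its two terms are orthogonal. We set
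\[
z_j(x)=r^jJ_j^xe_{j\delta},\qquad g_j(x)=r^jJ_j^xe_{j\delta+\nu},\qquad P_j(x)=\Big(z_j(x),\,g_j(x),\,\tfrac12\langle z_j(x),g_j(x)\rangle\Big).
\]

The first lemma shows that these jets describe the trajectories we want.

\begin{lemma}\label{lem:traj}
We have $z_0(x)=(x,0,0)$ and $z_{j+1}(x)=mz_j(x)+\rho g_j(x)$ for $0\leq j<H$. The first block of $z_1(x)$ is $(r\cos\delta)x$, and the first block of $z_H(x)$ is $T(x)$.
\end{lemma}

The second lemma shows that the jets of one step are compatible, and bounds the defect between different steps. For $j\leq k$, we set $\ell_{jk}=\ell_{kj}=\sum_{l=j}^{k-1}r^l$, so that $\ell_{jj}=0$.

\begin{lemma}\label{lem:defect}
For all $0\leq j,k<H$, we have $W\big(P_j(x),P_k(y)\big)\geq-12\,\nu\beta R^2\ell_{jk}^2$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:traj}}

We first check that
\begin{equation}\label{eq:glue}
\Pi_{j-1}e_{j\delta}=\Pi_je_{j\delta},\qquad j=1,\ldots,H .
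\end{equation}
Only the indices at which the projection changes matter. If $j=\lfloor H/2\rfloor$, both sides equal $e_{j\delta}$. If $H$ is odd and $j=(H+1)/2$, the vector $e_{j\delta}-\langle c,e_{j\delta}\rangle c$ is orthogonal to $c$. Its inner product with $e_{(j-1)\delta}$ is $\cos\delta-\eta^2\cos^2(\delta/2)=0$. So both sides equal $\langle c,e_{j\delta}\rangle c$.

The identity $m+\rho\ee^{\ii\nu}=r\ee^{\ii\delta}$ gives $me_t+\rho e_{t+\nu}=re_{t+\delta}$. With \eqref{eq:glue}, we obtain
\begin{equation}\label{eq:next}
mz_j(x)+\rho g_j(x)=r^{j+1}J_j^xe_{(j+1)\delta}=z_{j+1}(x).
\end{equation}
Since $\Pi_0=\Id$, we have $z_0(x)=e_0\otimes x$ and $z_1(x)=re_\delta\otimes x$. Finally,
\[
r^H\langle\Pi_He_{H\delta},e_0\rangle=r^H\langle c,e_{H\delta}\rangle\langle c,e_0\rangle=p
\qquad\text{and}\qquad r^H\langle e_{H\delta},e_0\rangle=-\chi_H .
\]
So the first block of $z_H(x)$ is $px-(\chi_H+p)N(x)=T(x)$.\qed

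\subsection{Proof of Lemma \ref{lem:defect}}

Let $\kappa_j=\|\Pi_je_{j\delta}\|^2-\|\Pi_je_{j\delta+\nu}\|^2$, for $0\leq j<H$. There are three cases.
\begin{itemize}
\item If $j<(H-1)/2$, then $\kappa_j=0$.
\item If $j=(H-1)/2$, then $0\leq\kappa_j\leq\sin^2\nu$, because the range of $\Pi_j$ contains $e_{j\delta}$.
\item If $j>(H-1)/2$, then $\|\Pi_je_t\|^2=\eta^2\cos^2(t-H\delta/2)$, so that
\[
\kappa_j=\eta^2\sin\nu\,\sin\big((2j-H)\delta+\nu\big).
\]
This is nonnegative, because $0\leq(2j-H)\delta\leq(H-2)\delta\leq\pi-\nu$.
\end{itemize}
At the first index of the third case, $2j-H\leq1$, so $\kappa_j\leq\nu(\delta+\nu)$. Afterwards, consecutive values differ by at most $2\nu\delta$. Since $\delta\leq\nu$, we have in all cases
\begin{equation}\label{eq:kappa}
0\leq\kappa_j\leq\nu,\qquad|\kappa_{j+1}-\kappa_j|\leq2\nu^2 .
\end{equation}

For jets with $v=\frac12\langle z,g\rangle$ and $v'=\frac12\langle z',g'\rangle$, expanding the definition of $W$ gives
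\begin{align}
W(P,P')&=\|z-z'\|^2-\|g-g'\|^2+2\langle g,z'\rangle-2\langle g',z\rangle\label{eq:W1}\\
&=\big(\|z\|^2-\|g\|^2\big)+\big(\|z'\|^2-\|g'\|^2\big)-2\langle z-g,z'+g'\rangle.\label{eq:W2}
\end{align}

\emph{Case $j=k$.} For $a,b\in\R^3$, the quantity
\[
\langle J_j^xa,J_j^yb\rangle=\langle\Pi_ja,b\rangle\langle x,y\rangle+\langle a-\Pi_ja,b\rangle\langle N(x),N(y)\rangle
\]
is symmetric in $x$ and $y$. So the last two terms of \eqref{eq:W1} cancel, and
\begin{equation}\label{eq:same}
W\big(P_j(x),P_j(y)\big)=r^{2j}\kappa_j\big(\|x-y\|^2-\|N(x)-N(y)\|^2\big)\geq0 .
\end{equation}

\emph{Case $j\neq k$.} Write $\ell=\ell_{jk}$. Since $r\leq1$, we have $r^j\leq\ell$ and $r^k\leq\ell$. By \eqref{eq:W2},
\begin{align*}
W\big(P_j(x),P_k(y)\big)-W\big(P_j(x),P_j(y)\big)
&=(r^{2k}\kappa_k-r^{2j}\kappa_j)\big(\|y\|^2-\|N(y)\|^2\big)\\
&\quad-2\big\langle(z_j-g_j)(x),\,(z_k+g_k)(y)-(z_j+g_j)(y)\big\rangle .
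\end{align*}
We bound the two terms. From \eqref{eq:kappa} and $1-r^2\leq2|1-w|\leq2\beta$, we get
\[
|r^{2l+2}\kappa_{l+1}-r^{2l}\kappa_l|\leq r^{2l}(2\nu^2+2\beta\nu)\leq4\nu\beta r^{2l}.
\]
Also $0\leq\|y\|^2-\|N(y)\|^2\leq R^2$. Summing over $l$, the first term is at most $4\nu\beta R^2\ell^2$ in absolute value.

Next, at every point of the ball, $\|z_l-g_l\|\leq r^l\nu R$. By \eqref{eq:next}, $\|z_{l+1}-z_l\|\leq r^l|w-1|R\leq r^l\beta R$. Hence
\[
\|(z_k+g_k)-(z_j+g_j)\|\leq2\|z_k-z_j\|+\|z_k-g_k\|+\|z_j-g_j\|\leq4\beta R\ell .
\]
The second term is thus at most $8\nu\beta R^2\ell^2$ in absolute value. We conclude with \eqref{eq:same}.\qed

\subsection{Proof of Theorem \ref{thm:univ}}

\emph{The clock.} Let $\sigma_0=40R\sqrt\beta$, $\theta=1-\nu/(4\pi)\in(0,1)$, and $\psi(s)=\frac{\sigma_0}{\rho}s+\frac\theta2s^2$ for $s\in\R$. We define $s_0=0$ and
\[
s_{j+1}=ms_j+\rho\psi'(s_j)=\omega s_j+\sigma_0,\qquad\text{where}\quad\omega=\xi-\frac{\rho\nu}{4\pi}\geq r\Big(1-\frac1H\Big)
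\]
by the Technical Lemma. Since $(1-1/H)^{H-1}\geq1/3$, we have $s_{j+1}-s_j=\sigma_0\omega^j\geq\sigma_0r^j/3$ for $j<H$. The jets $Q_j=(s_j,\psi'(s_j),\psi(s_j))$ therefore satisfy
\[
W(Q_j,Q_k)=(1-\theta^2)(s_j-s_k)^2\geq\frac{\nu}{4\pi}\cdot\frac{\sigma_0^2\ell_{jk}^2}{9}\geq12\,\nu\beta R^2\ell_{jk}^2 .
\]

\emph{Node 1.} We concatenate $P_j(x)$ with $Q_j$, for all $0\leq j<H$ and $\|x\|\leq R$. By Lemma \ref{lem:defect} and the last inequality, $W\geq0$ for every ordered pair of the resulting jets in $\R^{3d+1}$. The extension theorem provides a potential $\varphi_1$, and thus a function $f_1\in\F$. By \eqref{eq:step} and Lemma \ref{lem:traj},
\begin{equation}\label{eq:orbit}
\T_1^j(x,0)=(z_j(x),s_j),\qquad j=0,\ldots,H .
\end{equation}

\emph{Node 2.} Let $\Sigma$ be the reflection that keeps the first block and changes the sign of all other coordinates. We set $f_2=f_1\circ\Sigma$. Then $\T_2=\Sigma\T_1\Sigma$, so $\T_2^j(x,0)=\Sigma\T_1^j(x,0)$. Averaging the two nodes keeps the first block of \eqref{eq:orbit} and cancels the rest.

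Taking $j=H$ gives (i). Taking $j=1$ gives (ii), with $\alpha=r\cos\delta$. Finally, $\T_1(0)=(0,\sigma_0)=-\T_2(0)$, so $\sigma=\sigma_0$, and (iii) follows from $\nu\leq4\pi\xi/(\rho H)$.\qed

\section{Analysis of Heterogeneity: Proof of Theorem \ref{thm:het}}\label{app:het}

We first show that, if one trajectory is slow and a second one keeps almost the same distance from it, then their difference changes little after an initial phase.

\begin{lemma}\label{lem:slow}
Let $S=\Id-\gamma\nabla f$, with $f$ convex and $L$-smooth and $\gamma\leq1/L$. Let $x_j=S^jx_0$, $y_j=S^jy_0$ and $u_j=x_j-y_j$, for $j\geq0$. Suppose that $\|y_0-y_1\|\leq s$ and $\|u_0\|^2-\|u_H\|^2\leq t^2$. Then $\|u_H-u_0\|^2\leq Ht^2$ and, for every integer $h\geq1$ with $2h\leq H$,
\[
\|u_H-u_{2h}\|^2\leq4H\big(t^2/h+hs^2\big).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:slow}}

Let $a_j=x_j-x_{j+1}$, $b_j=y_j-y_{j+1}$ and $E_j=\langle a_j-b_j,u_{j+1}\rangle$. Adding \eqref{eq:cyc} for $(x_j,y_j)$ and for $(y_j,x_j)$ shows that $E_j\geq0$. Moreover,
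\[
\|u_j\|^2-\|u_{j+1}\|^2=2E_j+\|a_j-b_j\|^2 .
\]
So $2\sum_{j<H}E_j\leq t^2$ and $\sum_{j<H}\|a_j-b_j\|^2\leq t^2$. The first claim follows by the Cauchy--Schwarz inequality.

Since $S$ is nonexpansive, $\|a_j\|$ and $\|b_j\|$ are nonincreasing. We add \eqref{eq:cyc} over the consecutive pairs of the cycle $x_j,y_j,x_{j+h},x_{j+h-1},\ldots,x_j$. This gives $\sum_{l=j+1}^{j+h}\langle a_l-b_j,a_l\rangle\leq E_j$, and hence
\begin{equation}\label{eq:window}
\sum_{l=j+1}^{j+h}\|a_l-b_j\|^2\leq2E_j+h\big(\|b_j\|^2-\|a_{j+h}\|^2\big).
\end{equation}
In particular, $\|a_{2h}\|^2\leq s^2+2E_j/h$ for $0\leq j<h$. Averaging over these $j$ gives $\|a_{2h}\|^2\leq s^2+t^2/h^2$. So the nonincreasing sequence $V_j=\|a_j\|^2+\|b_j\|^2$ satisfies $V_{2h}\leq2s^2+t^2/h^2$.

Inequality \eqref{eq:window} also holds with the two trajectories exchanged, and with the same trajectory taken twice, in which case $E_j$ is replaced by $0$. We add these four inequalities and use $\|v-a_j\|^2+\|v-b_j\|^2\geq\frac12\|a_j-b_j\|^2$ for $v=a_l$ and $v=b_l$. We obtain
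\[
h\|a_j-b_j\|^2\leq4E_j+2h(V_j-V_{j+h}).
\]
Therefore
\[
\sum_{j=2h}^{H-1}\|a_j-b_j\|^2\leq\frac{2t^2}h+2hV_{2h}\leq\frac{4t^2}h+4hs^2,
\]
and the Cauchy--Schwarz inequality gives the second claim.\qed

\subsection{Proof of Theorem \ref{thm:het}}

By scaling, we can assume that $R=1$. Let $\sigma'>\sigma$, $s=\sqrt2\,\sigma'$ and $t=\sqrt{8(1-\chi)}\leq1/25$. Since $ts=4\sigma'\sqrt{1-\chi}$, it is enough to prove that $Hts\geq1/300$.

\emph{Choice of a node.} For node $i$, let $u_j^\pm=\T_i^j(\pm u)-\T_i^j(0)$, which has norm at most $1$. The two numbers $\varepsilon_i^\pm=1\pm\langle u_H^\pm,u\rangle$ are nonnegative, and each has mean $1-\chi$ over the nodes. So the mean of
\[
\frac{\varepsilon_i^++\varepsilon_i^-}{2(1-\chi)}+\frac{\|\T_i(0)\|^2}{\sigma'^2}
\]
is at most $2$. We fix a node for which this quantity is at most $2$, and write $S=\T_i$. Then $\|S(0)\|\leq s$ and $2\varepsilon_i^\pm\leq t^2$. Both $\|u_H^\pm\pm u\|^2$ and $1-\|u_H^\pm\|^2$ are at most $2\varepsilon_i^\pm$. Thus $\|u_H^\pm\pm u\|\leq t$, and Lemma \ref{lem:slow} applies with $x_0=\pm u$ and $y_0=0$.

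\emph{Case $s\geq t$.} We have $1\leq(2-t)^2\leq\|u_H^+-u\|^2\leq Ht^2\leq Hts$.

\emph{Case $s<t$.} Let $h=\lceil t/s\rceil\leq2t/s$, $k=\min(2h,H)$ and $A=S^k$. Then $\|A(0)\|\leq ks\leq4t$. Also $\|u_H^\pm-u_k^\pm\|^2\leq12Hts$, by Lemma \ref{lem:slow} if $k=2h$ and trivially if $k=H$. Hence
\[
\|A(\pm u)\pm u\|\leq q,\qquad\text{where}\quad q=5t+\sqrt{12Hts}.
\]
Since $A$ is nonexpansive, $\|A^2u-u\|\leq\|Au+u\|+\|A(-u)-u\|\leq2q$.

We now use the fact that gradient descent is self-contracted \cite{gupta}. The function $f_i$ does not increase along the trajectory of $u$. So \eqref{eq:fejer} with $y=A^2u$, applied to the first $k$ steps, gives $\|Au-A^2u\|\leq\|u-A^2u\|$. Therefore
\[
2-q\leq\|Au-u\|\leq2\|A^2u-u\|\leq4q .
\]
So $q\geq2/5$. Since $5t\leq1/5$, we get $12Hts\geq1/25$.\qed

\section{Analysis of Server Rules}\label{app:server}

\subsection{Proof of Theorem \ref{thm:full}}

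Since $\gamma\geq1/L$, we have $m\leq\rho$, and Assumption \ref{ass} holds for $H-1$. We apply the construction of Appendix \ref{app:univ} to the $\chi_{H-1}$-Lipschitz map $T(\cdot/\xi)$, with $H-1$ steps and radius $R$. Let $\varphi$ be the potential of node 1, and let $K\subset\R^{3d+1}$ be the bounded set of all points in \eqref{eq:orbit}.

We write $y=(y',t)\in\R^{2d+1}\times\R$ and consider two families of jets:
\begin{itemize}
\item those of $(x,y)\mapsto\frac12\|x\|^2-\frac m{2\rho}\|y\|^2$ on the ball $\|(x,y)\|\leq R$;
\item those of $(x,y',t)\mapsto\varphi(x,y')$ on $K\times[\Lambda,\infty)$, for some $\Lambda>R$.
\end{itemize}
Both functions have nonexpansive gradients, so $W\geq0$ within each family. All values and gradients are bounded independently of $\Lambda$. Two jets from different families have their points at a distance $\ell\geq\Lambda-R$, and they satisfy $W\geq\ell^2-C\ell-C$ for a constant $C$ independent of $\Lambda$. So $W\geq0$ for all pairs if $\Lambda$ is large enough.

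We extend these jets and add the linear function $\Lambda t/\rho$. This is the new potential of node 1. By \eqref{eq:step}, the first step maps every point $(x,y)$ of the ball to $(\xi x,0,\Lambda)$. In the next $H-1$ steps, the last coordinate follows $t\mapsto mt+\Lambda$ and stays in $[\Lambda,\infty)$. The other coordinates follow \eqref{eq:orbit}, started from $(\xi x,0)$. So $\T_1^H(x,y)$ does not depend on $y$, and its first block is $T(x)$.

Let $f_2=f_1\circ\Sigma$, with $\Sigma(x,y)=(x,-y)$. On the ball, $\T_2^j(x,y)=\Sigma\T_1^j(x,-y)=\Sigma\T_1^j(x,y)$ for $j\geq1$. Averaging the two nodes for $j=H$ and $j=1$ gives the two claims.\qed

\subsection{Proof of Theorem \ref{thm:server}}

We use the classical shift example for contractions (see \cite{nemirovsky}), with random directions and a dead zone as in \cite{ws}. The dead zone makes the map nonlinear, which Theorem \ref{thm:full} allows.

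\emph{A hard contraction.} Let $\chi=\xi\chi_{H-1}\in(0,1)$ and $B=(1-\chi^2)^{-1/2}$. Let $P$ be the projection onto the ball of $\R^d$ with center $0$ and radius $B$. For $\tau>0$ and a uniformly random orthonormal family $v_0,\ldots,v_K$, we set
\[
T(x)=v_0+\chi\sum_{k=0}^{K-1}\big(\langle v_k,Px\rangle-\tau\big)_+v_{k+1}.
\]
This map is $\chi$-contractive. Its fixed point is $\bar x=\sum_kc_kv_k$, with $c_0=1$ and $c_{k+1}=\chi(c_k-\tau)_+$, and $\|\bar x\|\leq B$. Since $c_k\to\chi^k$ as $\tau\to0$, we can choose first $K\geq n$ and then $\tau$ so that
\begin{equation}\label{eq:tail}
\sum_{k=n}^K(c_k-\tau)_+^2\geq(1-\varepsilon)^2\chi^{2n}\sum_{k=0}^Kc_k^2 .
\end{equation}
We then choose $d>K$ so that $(n+1)(K+1)B^2/(\tau^2(d-n))\leq\varepsilon/2$, and set $D=3d+2$.

\emph{The server learns one direction per epoch.} Consider an auxiliary run, in which the query of index $j=0,\ldots,n-1$ is answered by $(T_j(x_j),0)$. Here $x_j$ is the first block of the query, and $T_j$ is $T$ with the sum restricted to $k<j$. Let $x_n$ be the first block of the output. Then $x_j$ depends only on $v_0,\ldots,v_{j-1}$ and on the randomness of the server. Given these, each $v_k$ with $k\geq j$ is uniform on the unit sphere of a subspace of dimension $d-j$. So $\mathbb{E}\langle v_k,Px_j\rangle^2\leq B^2/(d-n)$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/2$,
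\[
\langle v_k,Px_j\rangle\leq\tau\qquad\text{for all }0\leq j\leq n\text{ and }j\leq k\leq K .
\]
On this event, $T_j(x_j)=T(x_j)$ for all $j<n$. So the auxiliary run coincides with the run against the oracle $(x,y)\mapsto(T(x),0)$. Moreover, by \eqref{eq:tail},
\[
\|x_{\mathrm{out}}-(\bar x,0)\|\geq\|Px_n-\bar x\|\geq(1-\varepsilon)\chi^n\|\bar x\| .
\]
We fix $v_0,\ldots,v_K$ so that, against this oracle, the last bound holds with probability at least $1-\varepsilon/2$ over the randomness of the server.

\emph{Realization by Local GD.} We choose $R$ so that, with probability at least $1-\varepsilon/2$, all $n$ queries to this oracle are within distance $R$ of $(\bar x,0)$. We apply Theorem \ref{thm:full} to $T(\bar x+\cdot)-\bar x$, and translate the two functions by $(\bar x,0)$. Then $x^\star=x^\dagger=(\bar x,0)$, and $\Te$ agrees with the oracle on the ball of radius $R$ around this point. With probability at least $1-\varepsilon$, the server receives the same answers from $\Te$ and its output satisfies the stated bound.\qed

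\end{document}
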